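# The Exact Rate of Distance Covariance Weighting for Continuous Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance covariance optimal weights (DCOW) are meant to make an observational study of a continuous treatment behave like a randomized trial, without a model for treatment assignment. We determine exactly when they succeed. Suppose there are $p\ge3$ covariates, assignment is restricted only by positivity, and the outcome regression has smoothness $\alpha\ge1$ in the dose and $s\le(p+1)/2$ in the covariates. The DCOW-weighted spline estimator of the dose-response curve then has exact worst-case rate
$$n^{-\alpha/(2\alpha+1)}+n^{-\beta},\qquad \frac1\beta=\frac ps+\frac{2p}{(p+1)\alpha}.$$
The upper bound holds for the original weights, with no penalty or cap. The lower bound holds for every ridge penalty. For twice differentiable curves and the covariate smoothness native to the method, DCOW matches a randomized trial if and only if $p\le5$. We trace the loss to the treatment distance $|t-t'|$. Replacing it by $|t-t'|^{1/p}$ and adding an explicit small penalty restores the randomized-trial rate whenever $s>p/2$, in every dimension and for every covariate distribution on the cube. The resulting estimator is first-order equivalent to the doubly robust oracle that knows both nuisance functions.

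## 1 Introduction

The average dose-response function (ADRF) gives the mean outcome that a population would have at each level of a continuous treatment. Estimating it from observational data requires adjustment for confounding. The classical adjustment inverts an estimated generalized propensity score (GPS), a conditional density that is difficult to model.

Huling, Greifer and Chen (2024) proposed DCOW as a replacement. A single quadratic program, involving neither outcomes nor a bandwidth, reweights the sample so that covariates and treatment are as close to independent as possible. Liu, Park and Chen (2026) build the neural estimator WSENet on these weights and add a weighted spline correction. They state the error bound $n^{-1/3}\sqrt{\log n}+r_1r_2$, where $r_1$ and $r_2$ are the uniform errors of the outcome model and of the weights.

That bound does not tell us how much confounding DCOW removes. No rate for $r_2$ is supplied, and none can hold uniformly when the GPS is unrestricted. Moreover, $n^{-1/3}$ is slower than the rate $n^{-2/5}$ of a randomized trial, and it is unclear whether the difference is real. Even stability is unsettled: Huling et al. obtain their rate after adding a penalty, and caution that the unpenalized weights may not achieve it.

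We resolve these questions by analyzing the quadratic program directly. There are three results.

1. Unpenalized DCOW has an effective sample size of order $n$, and its criterion is $O_p(n^{-1-1/p})$. This gives an error bound for the spline-corrected estimator that requires neither convergence of the weights nor sample splitting (Theorem 1).
2. The bound is exact (Theorem 2). DCOW behaves as though the scalar dose had $2p/(p+1)$ dimensions. In the standard smoothness class its exponent is $\min\{2/5,(p+1)/(3p)\}$, which tends to $1/3$ as $p$ grows.
3. Changing one exponent in the criterion removes this loss and gives oracle efficiency (Theorem 3).

The main difficulty is the lower bound, because DCOW has no closed form. We couple a confounded study with a randomized trial and prove that DCOW returns asymptotically the same weights in both.

## 2 Related Work

**Independence Weights and Distributional Balancing.** The closest work is Huling et al. (2024). They prove consistency of DCOW and obtain the unconfounded regression rate for a penalized version under their regularity conditions. Theorem 2 shows that, for weighted splines, this rate can fail to hold uniformly when positivity is the only restriction on assignment. Cheng and Chen (2026) extend DCOW to a separate target population. Kallus and Santacatterina (2019) propose related kernel criteria, and Sengupta and Imai (2026) balance chosen basis functions within dose bins. For binary treatments, Huling and Mak (2024) prove root-$n$ consistency of energy balancing assuming that no weight exceeds $Cn^{1/3}$. Fractional exponents in distance covariance go back to Székely, Rizzo and Bakirov (2007). We know of no earlier exact rate for DCOW.

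**Rates for Dose-Response Estimation.** Kennedy et al. (2017) attain the randomized-trial rate when the product of two nuisance errors is small, and Bonvini and Kennedy (2022) weaken this requirement with higher-order corrections. Nie et al. (2021) introduced spline-based targeted regularization. Kim and Wang (2026) obtain minimax rates without a GPS by fitting the outcome in a reproducing kernel Hilbert space. It is therefore already known that a GPS model can be avoided. Our question is whether one outcome-free vector of independence weights suffices.

**Positive Quadrature and Minimax Weights.** Our upper bound uses the duality between positive quadrature and $L^1$ sampling inequalities (Mhaskar, Narcowich and Ward, 2001). Neumayer, Schäfer and Ullrich (2026) apply it to random nodes with logarithmic oversampling, and Krieg and Sonnleitner (2024) obtain logarithm-free bounds in isotropic Sobolev spaces. We need a logarithm-free bound in a tensor product space. Our proof that penalized weights converge follows the minimum-norm reasoning of Hirshberg and Wager (2021). The lower bound borrows the idea of screening long-range fluctuations from the study of Riesz gases (Petrache and Serfaty, 2017).

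## 3 Problem Setting

We observe $n$ i.i.d. copies of $(X,T,Y)$, with $Z=(X,T)\in[0,1]^p\times[0,1]$. The target is $\varphi(t)=\mathbb E[Y(t)]$. Let $P$ be the law of $Z$, and let $Q=P_X\otimes P_T$ be the product of its marginals. Fix $B\ge2$.

**Assumption 1 (SUTVA and Ignorability).** $Y=Y(T)$, and $Y(t)\perp T\mid X$ for all $t$.

**Assumption 2 (Positivity).** The density of $T$ lies in $[1/B,B]$. The true weight $w^*=dQ/dP$ exists and is at most $B$.

With $\mu(x,t)=\mathbb E[Y\mid X=x,T=t]$, these assumptions identify $\varphi(t)=\mathbb E[\mu(X,t)]$. They impose no smoothness on the GPS.

## 4 Methodology

### 4.1 Distance Covariance Weights with a General Treatment Exponent

Let $\mathcal W_n=\{w\in\mathbb R^n:w_i\ge0,\ \sum_iw_i=n\}$ and $\|w\|_n^2=n^{-1}\sum_iw_i^2$. For $0<\gamma\le1$, let $\mathbf C$ and $\mathbf D$ be the doubly centered versions of the matrices $(|X_i-X_j|)$ and $(|T_i-T_j|^\gamma)$. Define
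$$\mathcal D_\gamma(w)=n^{-2}\,w^\top(\mathbf C\circ\mathbf D-\mathbf C-\mathbf D)\,w,\qquad 
\hat w=\arg\min_{w\in\mathcal W_n}\big\{\mathcal D_\gamma(w)+\lambda\|w\|_n^2\big\}.$$
The three terms of $\mathcal D_\gamma$ are nonnegative. They are the weighted distance covariance and the two marginal energy distances, which we denote by $\mathcal E_X(w)$ and $\mathcal E_T(w)$. The minimizer is unique because the $T_i$ are almost surely distinct. DCOW is the case $\gamma=1$, $\lambda=0$.

### 4.2 Weighted Spline Correction

Let $\hat\mu$ be an outcome fit, and let $\mathcal S_J$ be a spline space on $J$ equal intervals. Define
$$\hat\epsilon\in\arg\min_{\epsilon\in\mathcal S_J}\sum_i\hat w_i\{Y_i-\hat\mu(Z_i)-\epsilon(T_i)\}^2,\qquad
\hat\varphi_J(t)=\frac1n\sum_i\hat\mu(X_i,t)+\hat\epsilon(t).$$
When $\hat\mu=0$, this is weighted spline regression of $Y$ on $T$.

Liu et al. put $\epsilon(T_i)\hat w_i$ inside the weighted loss. We omit that second factor of $\hat w_i$ because it leaves a bias even with the true weights. Indeed, if $\hat\mu=\mu-1$ is held fixed, the population minimizer of their loss is $\mathbb E[w^{*2}\mid T=t]/\mathbb E[w^{*3}\mid T=t]$. Under confounding this is smaller than the required correction $1$.

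### 4.3 Theoretical Properties of the Estimator

Put $m=(p+1)/2$. Fix $\alpha\ge1$ and $0<s\le m$, and use splines of degree $\lceil\alpha\rceil$. Let $\|\cdot\|_{(s)}$ be the Hölder $C^s$ norm if $s<m$, and the Sobolev $H^m$ norm if $s=m$. The space $H^m$ is the native space of the Euclidean distance.

**Assumption 3.** The noise $\eta=Y-\mu(Z)$ satisfies $\mathbb E[\eta^2\mid Z]\le B$, and $\mu$ belongs to
$$\mathcal M=\Big\{g:\ \sup_x\|g(x,\cdot)\|_{C^\alpha}\le B,\ \ \sup_t\|g(\cdot,t)\|_{(s)}\le B\Big\}.$$

**Assumption 4 (used only where stated).** $X$ has a density bounded above by $B$.

Set $\kappa=\min(\gamma,1/p)$ and
$$e_n=n^{-(1+\kappa)/2}\ \text{ if }\gamma\ne1/p,\qquad e_n=n^{-(1+\kappa)/2}\log^3n\ \text{ if }\gamma=1/p.$$
The dimension is fixed, and $J$ and $\lambda$ are deterministic sequences. Except in Theorem 3(ii), stochastic orders are uniform over the distributions that satisfy the stated assumptions.

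**Theorem 1.** Let Assumptions 1–3 hold, and let $0\le\lambda\le e_n^2\log n$. Suppose that one of the following holds:

- (a) $\gamma<1/p$;
- (b) $\gamma>1/p$ and Assumption 4 holds;
- (c) $\lambda\ge e_n^2$.

Then $\mathcal D_\gamma(\hat w)=O_p(e_n^2+\lambda)$ and $\|\hat w\|_n=O_p(1)$. Let $\hat\mu\in\mathcal M$ be any fit, possibly trained on the same sample, with $\|\hat\mu-\mu\|_\infty=O_p(r_n)$. For $J\le n^{1/3}$,
$$\|\hat\varphi_J-\varphi\|_2=O_p\Big(J^{-\alpha}+\sqrt{J/n}+\min\Big\{r_n,\ \big[J^{1+\gamma}(e_n^2+\lambda)\big]^{s/(p+1)}\Big\}\Big).$$

In particular, the effective sample size $n/\|\hat w\|_n^2$ has order $n$. Our main result is that the error bound, optimized over $J$, is exact for DCOW. Define
$$\frac1{\beta_0}=2+\frac1\alpha,\qquad \frac1\beta=\frac ps+\frac{2p}{p+1}\cdot\frac1\alpha,\qquad \frac1{\beta_1}=\frac ps+\frac1\alpha.$$
No estimator improves on $n^{-\beta_0}$ over $\mathcal M$, even in a randomized trial (Stone, 1982).

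**Theorem 2.** Let $p\ge3$, $\gamma=1$ and $n^{-\beta_0}\le r_n\le1$.

(i) Under Assumptions 1–4, with $\lambda=0$, $\hat\mu$ as in Theorem 1 and a suitable $J$,
$$\|\hat\varphi_J-\varphi\|_2=O_p\big(n^{-\beta_0}+\min\{r_n,n^{-\beta}\}\big).$$

(ii) Suppose $\beta<\beta_0$. For every sequence $\lambda_n\ge0$ and every $\zeta_n\to0$, there are distributions satisfying Assumptions 1–4, with $\|\mu\|_\infty\le r_n$, under which the estimator with $\hat\mu=0$ satisfies
$$\Pr\Big(\min_{J\le n^{1/3}}\|\hat\varphi_J-\varphi\|_2\ge\zeta_n\min\{r_n,n^{-\beta}\}\Big)\to1.$$

With an unrestricted GPS, the confounding remainder is thus a minimum of two errors rather than a product. Neither a penalty nor an oracle choice of $J$ improves it. Matching the treatment exponent to the dimension does.

**Theorem 3.** Let $p\ge1$ and let Assumptions 1–3 hold. Take $\gamma=1/p$, $\lambda=n^{-1-1/p}\log^7n$ and $\hat\mu=0$.

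(i) For a suitable $J$, the error $\|\hat\varphi_J-\varphi\|_2$ is $O_p(n^{-\beta_0})$ if $s>p/2$, and $O_p(n^{-\beta_1}\log^4n)$ if $s\le p/2$.

(ii) At every fixed distribution, $n^{-1}\sum_i\{\hat w_i-w^*(Z_i)\}^2\to0$ in probability. Let $\hat\varphi_J^{\rm or}$ be the unweighted least squares fit in $\mathcal S_J$ to the oracle pseudo-outcomes $w^*(Z_i)\{Y_i-\mu(Z_i)\}+\varphi(T_i)$. If $s>p/2$, $J\to\infty$ and $J\le n^{1/3}$, then
$$\|\hat\varphi_J-\hat\varphi_J^{\rm or}\|_2=o_p\big(J^{-\alpha}+\sqrt{J/n}\big).$$

The weights in Theorem 3 do not depend on the outcomes, $\alpha$, $s$ or $J$. The covariates may be discrete, continuous or mixed.

## 5 Comparison of Rates

We have $\beta_1>\beta$ for $p\ge3$. Theorems 2 and 3 therefore show that DCOW-weighted spline regression is minimax rate optimal **if and only if**
$$\frac ps+\frac{p-1}{(p+1)\alpha}\le2.$$
Otherwise the weights of Theorem 3 beat it by a power of $n$. At the native smoothness $s=m$, the condition becomes $p\le2\alpha+1$.

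*Table 1. Exponent $c$ in the error rate $n^{-c}$ for $\alpha=2$. An asterisk marks a rate that holds up to logarithms.*

| Covariate smoothness | Weights | $p=3$ | $p=4$ | $p=5$ | $p=10$ | $p=25$ |
|---|---|---|---|---|---|---|
| $s=(p+1)/2$ | DCOW | 0.400 | 0.400 | 0.400 | 0.367 | 0.347 |
| | $\gamma=1/p$ | 0.400 | 0.400 | 0.400 | 0.400 | 0.400 |
| $s=2$ | DCOW | 0.400 | 0.357 | 0.300 | 0.169 | 0.074 |
| | $\gamma=1/p$ | 0.400 | 0.400* | 0.333* | 0.182* | 0.077* |

The mechanism is as follows. Dependence at covariate frequency $M$ and dose frequency $L$ contributes about $M^{-m}L^{-1}$ to $\mathcal D_1^{1/2}$. The proof shows that DCOW can leave such dependence intact once this quantity is below $e_n$. An outcome component of size $M^{-s}$ then produces a spurious dose effect at frequency $L$. Smoothing it away would also erase a true effect of size $L^{-\alpha}$. Equating the two sizes gives $\beta$.

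## 6 Conclusion

DCOW is stable without a penalty, but it matches a randomized trial only in an explicit range of dimension and smoothness. Outside that range, its criterion gives too little weight to dependence that varies quickly with the dose. Using $|t-t'|^{1/p}$ corrects this and keeps the method a single quadratic program. The supplementary material discusses the scope of the results and contains all proofs.

---

# Supplementary Material

## A Limitations and Future Work

Theorem 2 is a worst-case result. Its assignment densities stay between $1/2$ and $3/2$ but oscillate faster as $n$ grows, and DCOW may do better when the GPS is uniformly smooth. The lower bound concerns the correction of a given outcome fit. It does not prevent a sufficiently accurate fit from succeeding on its own.

We have not determined the exact DCOW rate for $p\le2$ or for $s>m$, although Theorem 1 gives upper bounds there. All constants depend on $p$. The power $\log^7n$ is convenient for the proof and is not a finite-sample recommendation.

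## B Independence Weights Details

**Definitions.** Write $\nu(g)=\int g\,d\nu$, and let $U$ be Lebesgue measure on a unit cube of any dimension. Put $P_n^w=n^{-1}\sum_iw_i\delta_{Z_i}$ and $P_n=P_n^{\mathbf 1}$. Let $\hat P_X$ and $\hat P_T$ be the marginals of $P_n$, and define
$$Q_n=\hat P_X\otimes\hat P_T,\qquad\sigma_w=P_n^w-Q_n.$$
We also write $w^*$ for the vector $(w^*(Z_i))_i$. Constants $c,C$ depend only on $p,\gamma,\alpha,s,B$.

Let $\tau=(1+\gamma)/2$ and $\mathcal H=H^m([0,1]^p)\otimes H^\tau([0,1])$, with norm $\|\cdot\|$. Dual norms are written $\|\cdot\|_*$. Sobolev embedding gives $\|g\|_\infty\le C\|g\|$.

We use sufficiently regular orthonormal wavelet bases $\{\phi_{jl}\}$ on $[0,1]^p$ and $\{\chi_{kl}\}$ on $[0,1]$, with the scaling functions at level $0$ (Cohen, Daubechies and Vial, 1993). Level $j$ has $\asymp2^{jp}$ functions, each bounded by $C2^{jp/2}$. Their supports have diameter at most $C2^{-j}$ and bounded overlap. The same holds for $\chi_{kl}$ in dimension one, and $|\chi_{kl}'|\le C2^{3k/2}$. Finally,
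$$\|g\|^2\asymp\sum_{j,k,l,l'}2^{2jm+2k\tau}\langle g,\phi_{jl}\otimes\chi_{kl'}\rangle^2.$$

### B.1 The Criterion as a Dual Norm

**Lemma 1.** Uniformly over samples and $w\in\mathcal W_n$, we have $\mathcal D_\gamma(w)\asymp\|\sigma_w\|_*^2$.

*Proof.* Let $(d,\gamma')$ be $(p,1)$ or $(1,\gamma)$. For a signed measure $\nu$ of mass zero on $[0,1]^d$,
$$\mathcal E(\nu):=-\iint|v-v'|^{\gamma'}d\nu\,d\nu=c\int|\hat\nu(\xi)|^2|\xi|^{-d-\gamma'}d\xi$$
(Székely et al., 2007). The squared dual norm of $H^{(d+\gamma')/2}([0,1]^d)$ is equivalent to the same integral with $1+|\xi|$ in place of $|\xi|$. For $|\xi|\le1$, we have $|\hat\nu(\xi)|=|\nu(e^{i\xi\cdot}-1)|\le C|\xi|\|\nu\|_*$. Hence $\mathcal E(\nu)\asymp\|\nu\|_*^2$.

For a probability measure $\pi$ and an arbitrary signed measure $\nu$, set
$$|\nu|_\pi^2=\nu(1)^2+\mathcal E(\nu-\nu(1)\pi).\tag{1}$$
This Hilbert norm is equivalent to $\|\nu\|_*$, uniformly in $\pi$.

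For $\pi=\hat P_X$, the inner products are $\langle\delta_{X_i},\delta_{X_j}\rangle=1-\mathbf C_{ij}$ and $\langle\delta_{X_i},\pi\rangle=\langle\pi,\pi\rangle=1$. The same identities hold for $T$ and $\mathbf D$. Expanding shows that $\mathcal D_\gamma(w)$ is the squared norm of $\sigma_w$ in the tensor product of these two norms. Tensor products preserve equivalence of Hilbert norms. ∎

### B.2 Existence of Well-Balanced Weights

Put $\rho=2/(1+\kappa)\in[1,2)$. Let $H(v)$ be the logarithm of the $v$-covering number of the unit ball of $\mathcal H$ in the uniform norm. Bounds of the following type are classical (Dũng, Temlyakov and Ullrich, 2018). We include a proof of the form we need.

**Lemma 2.** For $0<v\le1$, we have $H(v)\le Cv^{-\rho}$ if $\gamma\ne1/p$, and $H(v)\le Cv^{-\rho}\log^{1+\rho}(e/v)$ if $\gamma=1/p$.

*Proof.* For every $z>0$, the number of points of $\mathbb Z^N$ with squared norm at most $Nx$ is at most $e^{zNx}(\sum_{i\in\mathbb Z}e^{-zi^2})^N$. Take $z=1/x$ when $x\ge1$, and $z=\log(e/x)$ otherwise. The logarithm of the count is then at most $C_qNx^{q/2}$ for each $q\in(0,2)$. Rounding toward zero, the Euclidean unit ball of $\mathbb R^N$ has an $\ell^\infty$ net of mesh $r/\sqrt N$ and log cardinality at most $C_qNr^{-q}$.

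The wavelet block $(j,k)$ has dimension $N\asymp2^{jp+k}=2^{\rho y-D}$, where
$$y=jm+k\tau,\qquad D=j(\rho m-p)+k(\rho\tau-1)\ge0.$$
For $\|g\|\le1$, its coefficient vector has Euclidean norm at most $C2^{-y}$. The uniform norm of a function in the block is at most $C\sqrt N$ times its largest coefficient.

Write $v=2^{-y_0}$, fix $\varepsilon>0$ with $\rho\pm3\varepsilon\in(0,2)$, and put $\omega_{jk}=2^{-\varepsilon|y-y_0|-D/3}$. Cover the block to uniform accuracy $Cv\omega_{jk}$, using $q=\rho+3\varepsilon\,\mathrm{sign}(y-y_0)$. The log cardinality is at most
$$CN(\omega_{jk}2^{y-y_0})^{-q}\le Cv^{-\rho}\omega_{jk}^{3-q}\le Cv^{-\rho}\omega_{jk}.$$
Thus $H(Cv\Omega)\le Cv^{-\rho}\Omega$, where $\Omega=\sum_{j,k}\omega_{jk}$.

If $\gamma\ne1/p$, then $D$ is a positive multiple of one of the two indices, so $\Omega\le C$. If $\gamma=1/p$, then $\Omega\le C(1+y_0)$. Rescaling $v$ gives both claims. ∎

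**Lemma 3.** Let $(\hat\Lambda,\Lambda)$ be any of $(P_n,P)$, $(P_n^{w^*},Q)$ and $(Q_n,Q)$. For each fixed $\theta>0$, uniformly over $g\in\mathcal H$,
$$|\hat\Lambda(g_+)-\Lambda(g_+)|\le\theta\Lambda(g_+)+O_p(e_n)\|g\|.$$

*Proof.* Assume $\theta\le1/2$. For a fixed set $A$, Bernstein's inequality gives
$$\Pr\{|\hat\Lambda(A)-\Lambda(A)|>\theta\Lambda(A)+C_\theta(1+z)/n\}\le2e^{-z}.$$
For $Q_n$, use its U-statistic version (Hoeffding, 1963), since $Q_n(A)$ is within $1/n$ of a U-statistic with kernel in $[0,1]$ and mean $Q(A)$.

For $v>0$, take a $\theta v$-net of the unit ball. Let $\mathcal A_v$ consist of the sets $\{g'>v\}$ with $g'$ in the net. By a union bound,
$$\Xi_v=\max_{A\in\mathcal A_v}\big(|\hat\Lambda(A)-\Lambda(A)|-\theta\Lambda(A)\big)_+\quad\text{satisfies}\quad \mathbb E\,\Xi_v\le C_\theta\min\Big\{1,\frac{1+H(\theta v)}n\Big\}.$$
Splitting the integral at $n^{-1/\rho}$ and using Lemma 2 gives $\mathbb E\int_0^C\Xi_v\,dv\le C_\theta e_n$.

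For every $g$ with $\|g\|\le1$, some $A\in\mathcal A_v$ satisfies $\{g>(1+\theta)v\}\subset A\subset\{g>(1-\theta)v\}$. Integrating over $v$ yields
$$\frac{(1-\theta)^2}{1+\theta}\Lambda(g_+)-\int_0^C\Xi_v\,dv\ \le\ \hat\Lambda(g_+)\ \le\ \frac{(1+\theta)^2}{1-\theta}\Lambda(g_+)+2\int_0^C\Xi_v\,dv.$$
Decreasing $\theta$ and using homogeneity completes the proof. ∎

Applying Lemma 3 to $g$ and $-g$ shows that, for each fixed $\theta>0$,
$$|Q_n(g)-P_n^{w^*}(g)|\le\theta P_n^{w^*}|g|+O_p(e_n)\|g\|,\qquad Q|g|\le2P_n^{w^*}|g|+O_p(e_n)\|g\|.\tag{2}$$

**Lemma 4.** Let $v_i\ge0$, fix $0<\theta\le1/2$, and let $\Lambda$ be a random signed measure of mass one. Suppose that, uniformly in $g$,
$$|\Lambda(g)-P_n^v(g)|\le\theta P_n^v|g|+O_p(e_n)\|g\|.$$
With probability tending to one, there is $w\in\mathcal W_n$ with $|w_i-v_i|\le2\theta v_i$ and $\|P_n^w-\Lambda\|_*=O_p(e_n)$.

*Proof.* The compact convex set $\{P_n^w:|w_i-v_i|\le\theta v_i\}$ has support function $g\mapsto P_n^v(g)+\theta P_n^v|g|$. By separation, it contains an element within $O_p(e_n)$ of $\Lambda$. Testing against $g=1$ shows that this element has mass $1+O_p(e_n)$. Divide its weights by that mass. ∎

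### B.3 Stability

For points $V_i\in\mathbb R^d$, let $G_r=(e^{-|V_i-V_j|^2/r^2})_{ij}$. Since $|v|^{\gamma'}=c\int_0^\infty(1-e^{-|v|^2/r^2})r^{\gamma'-1}dr$, the marginal energy satisfies
$$n^2\mathcal E_V(w)=c\int_0^\infty(w-\mathbf 1)^\top G_r(w-\mathbf 1)\,r^{\gamma'-1}dr.\tag{3}$$
Here $(V,d,\gamma')$ is $(X,p,1)$ or $(T,1,\gamma)$.

**Lemma 5.** Under Assumption 2 and any of conditions (a)–(c) of Theorem 1, with no upper restriction on $\lambda$, we have $\mathcal D_\gamma(\hat w)=O_p(e_n^2+\lambda)$ and $\|\hat w\|_n=O_p(1)$.

*Proof.* By (2) and Lemmas 1 and 4, some $w\in\mathcal W_n$ has $w_i\le2B$ and $\mathcal D_\gamma(w)=O_p(e_n^2)$. Optimality gives
$$\mathcal D_\gamma(\hat w)+\lambda\|\hat w\|_n^2=O_p(e_n^2+\lambda).$$
This proves the first claim, and also the second when $\lambda\ge e_n^2$.

Suppose $\lambda<e_n^2$. Take $V=T$ in case (a) and $V=X$ in case (b). In both cases $e_n^2=n^{-1-\gamma'/d}$. Put $r_0=n^{-1/d}$. The matrix $G_r$ is positive semidefinite, with nonnegative entries and unit diagonal. Because $\hat w\ge0$, for $r\le r_0$ we have
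$$\sum_i\hat w_i^2\le\hat w^\top G_r\hat w\le2(\hat w-\mathbf 1)^\top G_r(\hat w-\mathbf 1)+2\,\mathbf 1^\top G_{r_0}\mathbf 1.$$
Integrating over $r\le r_0$ and using (3),
$$\|\hat w\|_n^2\le Ce_n^{-2}\mathcal E_V(\hat w)+2n^{-1}\mathbf 1^\top G_{r_0}\mathbf 1.$$
The first term is $O_p(1)$ because $\mathcal E_V\le\mathcal D_\gamma$. The second has bounded mean because $V$ has a bounded density. ∎

## C Proof of Theorem 1

**Definitions.** We use the following standard spline facts (Schumaker, 2007). For $u\in\mathcal S_J$,
$$\|u\|_\infty\le CJ^{1/2}\|u\|_2,\qquad\|u'\|_q\le CJ\|u\|_q\quad(q=2,\infty).$$
There is also a linear quasi-interpolant $I_J$ with $\|g-I_Jg\|_\infty\le CJ^{-\alpha}\|g\|_{C^\alpha}$. Each B-spline coefficient of $I_Jg$ is a combination of values of $g$ whose absolute coefficients have bounded sum.

Write $\sigma=\sigma_{\hat w}$ and $\bar e=(e_n^2+\lambda)^{1/2}=o(n^{-1/2})$. Lemma 5 proves the first two claims of the theorem. With Lemma 1, it gives $\|\sigma\|_*=O_p(\bar e)$.

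**Step 1: Gram matrices.** We have $\|u^2\|\le CJ^{3/2}\|u\|_2^2$ and $\bar eJ^{3/2}\to0$. Also $\sigma(u^2)=P_n^{\hat w}(u^2)-P_n(u^2)$. Together with Lemma 3, this gives, uniformly over $\mathcal S_J$,
$$P_n^{\hat w}(u^2)=\{1+o_p(1)\}P_n(u^2)=\{1+o_p(1)\}P(u^2)\asymp\|u\|_2^2.\tag{4}$$

**Step 2: Imbalance.** Choose $j$ with $2^{-jm}\asymp J^\tau\bar e$. For $g\in4\mathcal M$, let $g_j$ be its projection in $x$ onto wavelet levels at most $j$. If $s=m$, take $g_j=g$. Then
$$\|g-g_j\|_\infty\le C2^{-js},\qquad\sup_t\|g_j(\cdot,t)\|_{H^m}\le C2^{j(m-s)}.$$
Apply $I_J$ in $t$ and put $\tilde g=I_Jg_j$. It satisfies
$$\|g-\tilde g\|_\infty\le C(J^{-\alpha}+2^{-js}).\tag{5}$$

As an $H^m$-valued function of $t$, $\tilde g$ is bounded by $C2^{j(m-s)}$, and its derivative is bounded by $CJ2^{j(m-s)}$. Interpolating between $L^2$ and $H^1$ in $t$ gives $\|u\tilde g\|\le CJ^\tau2^{j(m-s)}\|u\|_2$. Hence, uniformly in $g$ and $u$,
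$$|\sigma(u\tilde g)|=O_p(2^{-js})\|u\|_2.\tag{6}$$
For bounded $R$, (4) and Cauchy–Schwarz give $|\sigma(uR)|\le O_p(1)\|R\|_\infty\|u\|_2$. Taking $R=g$ or $R=g-\tilde g$, we obtain
$$|\sigma(ug)|\le O_p(1)\min\{\|g\|_\infty,\ J^{-\alpha}+2^{-js}\}\,\|u\|_2.\tag{7}$$

**Step 3: Noise.** An $L^2$-orthonormal basis $(u_l)$ of $\mathcal S_J$ satisfies $\sum_lu_l(t)^2\le CJ$. If $v$ is a function of $Z_1,\dots,Z_n$, a conditional variance calculation gives
$$\sup_{u\in\mathcal S_J,\ \|u\|_2\le1}\Big|\frac1n\sum_iv_i\eta_iu(T_i)\Big|=O_p\big(\|v\|_n\sqrt{J/n}\big).\tag{8}$$

**Step 4: Normal equations.** Put $\Delta=\mu-\hat\mu$, and write $\bar g(t)=n^{-1}\sum_ig(X_i,t)$ for any $g$. Since $Q_n\{u(\Delta-\bar\Delta)\}=0$, the normal equations are
$$P_n^{\hat w}\{u(\hat\epsilon-I_J\bar\Delta)\}=\frac1n\sum_i\hat w_i\eta_iu(T_i)+\sigma\{u(\Delta-\bar\Delta)\}+P_n^{\hat w}\{u(\bar\Delta-I_J\bar\Delta)\}.$$
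Take $u=\hat\epsilon-I_J\bar\Delta$ and apply (4), (7) and (8). The uniformity in (7) allows $\hat\mu$ to depend on the sample. We obtain
$$\|\hat\epsilon-\bar\Delta\|_2=O_p\big(J^{-\alpha}+\sqrt{J/n}+\min\{r_n,2^{-js}\}\big).$$
Finally, $\hat\varphi_J-\varphi=(\hat\epsilon-\bar\Delta)+(\bar\mu-\varphi)$, where $\|\bar\mu-\varphi\|_2=O_p(n^{-1/2})$, and $2^{-js}\asymp(J^{1+\gamma}\bar e^2)^{s/(p+1)}$. ∎

## D Proof of Theorem 2

In this section $p\ge3$, $\gamma=\tau=1$, $\mathcal D=\mathcal D_1$ and $e_n=n^{-m/p}$.

For part (i), the last term in Theorem 1 is $\min\{r_n,(Je_n)^{s/m}\}$, and $(Je_n)^{s/m}=J^{-\alpha}$ at $J=n^{\beta/\alpha}$. Choose $J\asymp n^{\beta_0/\alpha}$ if $r_n\le n^{-\beta}$, and $J\asymp n^{\min(\beta,\beta_0)/\alpha}$ otherwise. The rest of the section proves part (ii).

### D.1 The Confounded Design

Enlarging $\zeta_n$ if necessary, assume $\zeta_n\ge1/\log n$. Put $L=\lceil n^{\beta/\alpha}\rceil$, and choose $M=2^{j_0}$ so that
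$$M^{-m}\asymp\zeta_nLe_n,\qquad\text{equivalently}\qquad M\asymp n^{1/p}(\zeta_nL)^{-1/m}.\tag{9}$$
Then $M\to\infty$ and $nM^{-p}/\log n\to\infty$.

Fix a nonzero $\psi=\partial_1^{p+1}\psi_0$, where $\psi_0\in C_c^\infty((0,1)^p)$ and $|\psi|\le1$. Let $\omega=(\omega_l)$ be independent uniform signs, indexed by $l\in\{0,\dots,M-1\}^p$. Given $\omega$, let $Z$ have density
$$f(x,t)=1+\tfrac12a(x)b(t),\qquad a(x)=\sum_l\omega_l\psi(Mx-l),\qquad b(t)=\cos(2\pi Lt).$$
Both marginals are uniform, and $w^*\le2$. Probabilities below include the randomness of $\omega$.

Integration by parts, followed by interpolation for the first bound, gives
$$\Big|\int av\Big|\le CM^{-m}\|v\|_{H^m},\qquad\Big|\int buv\Big|\le CL^{-1}\|u\|_{H^1}\|v\|_{H^1}.\tag{10}$$
In particular, $\|P-Q\|_*\le C\zeta_ne_n$. The amount of confounding is nevertheless constant: $P(ab)=c_0:=\frac14\int\psi^2$, whereas $Q(ab)=0$.

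**Proposition 1.** For every sequence $\lambda_n\ge0$, we have $P_n^{\hat w}(ab)\to c_0$ in probability.

Thus DCOW removes none of this confounding.

### D.2 Negligible Perturbations

Call a random linear functional $R$ *negligible* if
$$\sup_{g\in\mathcal H\setminus\{0\}}\frac{|R(g)|}{\|g\|_1+e_n\|g\|}=o_p(1).$$
It suffices that $R$ be the sum of a density of uniform norm $o_p(1)$ and a functional of dual norm $o_p(e_n)$. The lemmas of this subsection apply both to the design $f$ and to the uniform design.

**Lemma 6 (Absorption).** Let $w\in\mathcal W_n$ with $\|w\|_n=O_p(1)$. Let $R$ be a negligible signed measure of mass zero with $\|\sigma_w-R\|_*=O_p(e_n)$. Then some $\tilde w\in\mathcal W_n$ satisfies
$$\|\tilde w-w\|_n=o_p(1),\qquad\|\sigma_{\tilde w}-(\sigma_w-R)\|_*=o_p(e_n).$$

*Proof.* Choose $\theta_n\to0$ so slowly that $R/\theta_n$ is still negligible. Since $Q=U$, (2) shows that Lemma 4 applies with $v=w^*$, $\theta=1/2$ and $\Lambda=Q_n-(1-\theta_n)R/\theta_n$. It gives bounded weights $w^\circ\in\mathcal W_n$ with
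$$\|\sigma_{w^\circ}+(1-\theta_n)R/\theta_n\|_*=O_p(e_n).$$
Set $\tilde w=(1-\theta_n)w+\theta_nw^\circ$. Then $\|\sigma_{\tilde w}-(1-\theta_n)(\sigma_w-R)\|_*=O_p(\theta_ne_n)$, and both claims follow. ∎

We have no bound on individual DCOW weights, so regions carrying large weight need separate treatment. Let $j_n$ be the largest integer with $n2^{-j_np}\ge\log n$. By (9), $j_0\le j_n$ for large $n$. Let $E_n$ be the event that every dyadic cube of level $j_n$ contains at most $Cn2^{-j_np}$ of the $X_i$. For large $C$, Chernoff's bound gives $\Pr(E_n)\to1$.

Write $W(I)=\sum_{X_i\in I}w_i$. Call a dyadic cube $I$ of level $j\le j_n$ *heavy* if $W(I)>A_0n2^{-jp}$.

**Lemma 7.** If the constant $A_0$ is large enough, then on $E_n$, for every $w\in\mathcal W_n$,
$$\sum_{j\le j_n}2^{-j}\sum_{I\text{ heavy of level }j}W(I)^2\le Cn^2\mathcal E_X(w).$$

*Proof.* Let $W_r(x)=\sum_iw_ie^{-2|x-X_i|^2/r^2}$, and let $N_r(x)$ be the same sum with unit weights. Gaussian convolution turns (3) into
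$$n^2\mathcal E_X(w)=c\int_0^\infty r^{-p}\int_{\mathbb R^p}(W_r-N_r)^2\,dx\,dr.$$
Let $I$ be heavy of level $j$, and let $x\in I$ and $r\in[2^{-j},2^{1-j}]$. Then $W_r(x)\ge e^{-2p}W(I)$, while $N_r(x)\le Cn2^{-jp}$ on $E_n$. For large $A_0$, the integrand is therefore at least $c2^{jp}W(I)^2$. Integrate over these disjoint sets of pairs $(x,r)$. ∎

For a functional $S$ in $x$ with values in a Hilbert space, put $\|S\|_*^2=\sum_{j,l}2^{-2jm}|S(\phi_{jl})|^2$. Define
$$\Theta(w)=\mathcal E_X(w)+2^{-j_n}\|w\|_n^2/n.$$
If $\mathcal E_X(w)=O_p(e_n^2)$ and $\|w\|_n=O_p(1)$, then $\Theta(w)=O_p(e_n^2\log n)$.

**Lemma 8 (Screening).** Fix covariates for which $E_n$ holds, weights $w\in\mathcal W_n$ and an integer $d\ge0$. Let $\xi_i$ be centered random vectors in a Hilbert space, with $|\xi_i|\le1$. Put $S=n^{-1}\sum_iw_i\xi_i\delta_{X_i}$.

(i) If the $\xi_i$ are independent, then $S=F+G$, where $F$ is a density and
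$$\mathbb E\sup_x|F(x)|\le C2^{-dp/2}\log^2n,\qquad\mathbb E\|G\|_*^2\le C2^d\Theta(w).$$

(ii) Suppose only that the groups of $\xi_i$ belonging to different cubes of level $j_0$ are independent. Then the same conclusion holds for the projection of $S$ onto levels $j\le j_0-d$, with $F$ and $G$ confined to those levels.

*Proof.* For $j+d\le j_n$, split $S(\phi_{jl})$ into contributions from the cubes $I$ of level $j+d$. In either case of the lemma, at the relevant levels these contributions are independent and centered. Each has norm at most $C2^{jp/2}W(I)/n$. Assign heavy cubes to $G$ and the others to $F$.

A coefficient of $F$ is a sum of at most $C2^{dp}$ terms, each bounded by $C2^{jp/2}2^{-(j+d)p}$. By Hoeffding's inequality in Hilbert space (Pinelis, 1994), a sum of independent centered vectors bounded by constants $c_i$ has norm above $z$ with probability at most $2\exp(-z^2/2\sum c_i^2)$. There are at most $Cn$ coefficients at level $j$, so
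$$\mathbb E\max_l|F(\phi_{jl})|\le C2^{-jp/2}2^{-dp/2}\sqrt{\log n}.$$
Bounded overlap and summation over $O(\log n)$ levels give the bound on $F$.

Each cube meets a bounded number of level-$j$ supports, and $2m=p+1$. Hence
$$2^{-2jm}\sum_l\mathbb E|G(\phi_{jl})|^2\le Cn^{-2}2^{-j}\sum_{I\text{ heavy of level }j+d}W(I)^2.$$
By Lemma 7, the sum over $j$ is at most $C2^d\mathcal E_X(w)$. This proves (ii).

For (i), assign all levels with $j+d>j_n$ entirely to $G$. By independence, they add at most $Cn^{-1}\|w\|_n^2\sum_{j>j_n-d}2^{-j}\le C2^d\Theta(w)$. ∎

From now on, put $h=\lceil L^{1-1/(p+4)}\rceil/L$. Then $Lh$ is an integer, and $h\asymp L^{-1/(p+4)}$ is polynomially small in $n$.

**Lemma 9.**

(i) Suppose that a $\sigma$-field determines the $X_i$ and weights $w\in\mathcal W_n$ with $\Theta(w)=O_p(e_n^2\log n)$. Given this $\sigma$-field, let the $V_i$ be independent, with laws $\pi_i$ supported in subintervals of $[0,1]$ of length at most $4h$. Then $n^{-1}\sum_iw_i\delta_{X_i}\otimes(\delta_{V_i}-\pi_i)$ is negligible.

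(ii) The measure $\hat P_X\otimes(\hat P_T-U)$ is negligible.

*Proof.* (i) At dose level $k$, the vector $(\chi_{kl}(V_i)-\pi_i(\chi_{kl}))_l$ has Euclidean norm at most $q_k=C2^{k/2}\min(1,2^kh)$. Apply Lemma 8(i) to these vectors divided by $q_k$, with $2^{d_k}\asymp\max(2^k,h^{-1})^{3/4}$. Then sum the resulting decompositions over $k$.

Because $p\ge3$, the density part has conditional expected uniform norm at most
$$C\log^2n\sum_k2^{k/2}q_k2^{-d_kp/2}\le C\log^2n\sum_k2^k\max(2^k,h^{-1})^{-9/8}\le Ch^{1/8}\log^2n\to0.$$
The other part has conditional expected squared dual norm at most
$$C\Theta(w)\sum_k2^{-2k}q_k^22^{d_k}\le Ch^{1/4}\Theta(w)=o_p(e_n^2).$$

(ii) The measure $(\hat P_X-U)\otimes(\hat P_T-U)$ has dual norm $O_p(n^{-1})$. It remains to treat $U\otimes(\hat P_T-U)$. The histogram of the $T_i$ on $\lceil\sqrt n\rceil$ equal bins has density $1+o_p(1)$ uniformly. At each point, its distribution function differs from that of $\hat P_T$ by a centered variable of variance at most $n^{-3/2}$. The difference of the two measures therefore has dual norm $O_p(n^{-3/4})$. Both dual norms are $o_p(e_n)$, since $e_n\ge n^{-2/3}$. ∎

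### D.3 Coupling with a Randomized Trial

Generate $T_i'$ by adding two independent uniform variables on $[-h,h]$ to $T_i$ and reflecting the result into $[0,1]$. The transition density $K(t,t')$ is symmetric, and $\|K(t,\cdot)\|_{H^1}\le Ch^{-3/2}$. We let $K$ act on functions and measures through the dose coordinate. Then
$$K\cos(\pi k\,\cdot)=\Big(\frac{\sin\pi kh}{\pi kh}\Big)^2\cos(\pi k\,\cdot).\tag{11}$$
Since $Lh$ is an integer, $Kb=0$ and $K(b^2)=1/2$. By (11), $K$ maps $(H^1)^*$ to $H^1$ with norm at most $Ch^{-2}$. Combined with (10), this gives
$$\|K(bv)\|_{H^1}\le Ch^{-2}L^{-1}\|v\|_{H^1}.\tag{12}$$

Because $Kb=0$, the points $Z_i'=(X_i,T_i')$ are i.i.d. uniform and independent of $\omega$. They form a randomized trial. Given $\omega$ and all the $Z_i'$, the $T_i$ are independent, with laws
$$\pi_i(dt)=\{1+\tfrac12a(X_i)b(t)\}K(T_i',t)\,dt.\tag{13}$$
Let $\sigma'_w$, $\mathcal D'$ and $w'$ denote the imbalance, criterion and optimal weights for the trial, with the same $\lambda$.

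**Lemma 10.** If $\lambda=O(e_n^2)$, then $\sigma'_{\hat w}-K\sigma_{\hat w}$ and $\sigma_{w'}-K\sigma'_{w'}$ are both negligible.

*Proof.* By Lemma 5, $\Theta(\hat w)$ and $\Theta(w')$ are $O_p(e_n^2\log n)$. The operator $K$ fixes $U$ and is bounded on $L^1$ and on $\mathcal H$, uniformly in $h$. It therefore preserves negligibility. Lemma 9(ii) now handles the parts of both differences that come from the products of empirical marginals.

What remains of the first difference is $n^{-1}\sum_i\hat w_i\delta_{X_i}\otimes\{\delta_{T_i'}-K(T_i,\cdot)\}$. This is negligible by Lemma 9(i).

What remains of the second is $n^{-1}\sum_iw_i'\delta_{X_i}\otimes(\delta_{T_i}-\pi_i)+R/2$, where
$$R(g)=\frac1n\sum_iw_i'\,a(X_i)\int K(T_i',t)b(t)g(X_i,t)\,dt.$$
Lemma 9(i) handles the first summand. For $R$, choose $d$ with $2^d\asymp h^{-2}$. Write $g=g^{\rm lo}+g^{\rm hi}$, where $g^{\rm lo}$ contains the covariate levels $j\le j_0-d$.

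*Low levels.* Condition on the trial, which leaves the signs $\omega_l$ independent. Apply Lemma 8(ii) in $H^1([0,1])$ with $\xi_i=ch^{3/2}a(X_i)K(T_i',\cdot)$. Use $H^1\subset L^\infty$ for $F$, and the second bound in (10) for $G$. This gives
$$\begin{aligned}|R(g^{\rm lo})|&\le Ch^{-3/2}\big\{\sup_x|F(x)|\,\|g\|_1+L^{-1}\|G\|_*\|g\|\big\}\\&\le O_p(h^{p-3/2}\log^2n)\,\|g\|_1+O_p\big(h^{-5/2}L^{-1}\sqrt{\log n}\big)\,e_n\|g\|.\end{aligned}$$
Both coefficients are $o_p(1)$.

*High levels.* Put $\tilde g=K(bg^{\rm hi})$ and $v(x)=n^{-1}\sum_i\tilde g(x,T_i')$. Both contain only covariate levels above $j_0-d$. We have
$$R(g^{\rm hi})=\sigma'_{w'}(a\tilde g)+U(av)+(\hat P_X-U)(av).\tag{14}$$

Derivatives of $a$ of order $k$ are bounded by $C_kM^k$. Extending to $\mathbb R^p$ and rescaling by $M$ gives $\|au\|_{H^m}\le C(\|u\|_{H^m}+M^m\|u\|_2)$. On the high levels this is at most $C2^{dm}\|u\|_{H^m}$. By (12), the first term of (14) is at most
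$$O_p(e_n)\,h^{-(p+1)}h^{-2}L^{-1}\|g\|=O_p(he_n)\|g\|.$$

We have $\int\tilde g\,dt=\int bg^{\rm hi}\,dt$, and the empirical law of the $T_i'$ is within $O_p(n^{-1/2})$ of $U$ in dual norm. Hence (10) and (12) give
$$\|v\|_{H^m}\le\{C+O_p(n^{-1/2}h^{-2})\}L^{-1}\|g\|=O_p(L^{-1})\|g\|.$$
By (9) and (10), the second term of (14) is $O_p(\zeta_ne_n)\|g\|$.

Restricted to the high levels, the functional $u\mapsto(\hat P_X-U)(au)$ has expected squared dual norm at most
$$\frac Cn\sum_{j>j_0-d}2^{-j}\le\frac{Ch^{-2}}{nM}\le Ch^{-2}Le_n^2.$$
The third term of (14) is therefore $O_p(h^{-1}L^{-1/2}e_n)\|g\|$. All three terms are $o_p(e_n)\|g\|$, uniformly in $g$. ∎

### D.4 Proof of Proposition 1

By passing to subsequences, it is enough to treat two cases.

**Case 1: $\lambda/e_n^2\to\infty$.** Fix a small $\theta>0$. Lemma 3, together with $Q\le2P$ and $\|P-Q\|_*\le Ce_n$, gives
$$|Q_n(g)-P_n(g)|\le\theta P_n|g|+O_p(e_n)\|g\|.$$
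By Lemma 4, some $w\in\mathcal W_n$ has $|w_i-1|\le2\theta$ and $\mathcal D(w)=O_p(e_n^2)$. On $\mathcal W_n$ we have $\|w\|_n^2=1+\|w-\mathbf 1\|_n^2$, so optimality gives $\|\hat w-\mathbf 1\|_n^2\le4\theta^2+o_p(1)$. Since $\theta$ is arbitrary, $P_n^{\hat w}(ab)=P_n(ab)+o_p(1)\to c_0$.

**Case 2: $\lambda=O(e_n^2)$.** We show that $\hat w$ and $w'$ agree asymptotically.

*Step 1: The trial weights are close to a near-minimizer for the confounded study.* Let $\|\cdot\|_U$ be the tensor product of the norms (1) with $\pi=U$. By (1),
$$\big||\nu|_\pi-|\nu|_U\big|\le|\nu(1)|\,\mathcal E(\pi-U)^{1/2}.$$
All population marginals are uniform. Hence $\mathcal D(w)=\{1+o_p(1)\}\|\sigma_w\|_U^2$ uniformly in $w$, and likewise for $\mathcal D'$.

A measure $\nu$ of mass zero on $[0,1]$ satisfies $\mathcal E(\nu)=4\sum_{k\ge1}(\pi k)^{-2}\nu(\cos\pi k\,\cdot)^2$. Since $K$ preserves mass and fixes $U$, (11) shows that it is a contraction for $\|\cdot\|_U$.

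Let $\mathcal L$ and $\mathcal L'$ be the two penalized objectives. Apply Lemma 6 in the trial to $\hat w$, with the first perturbation of Lemma 10. It produces weights within $o_p(1)$ of $\hat w$ whose imbalance is $K\sigma_{\hat w}$, up to $o_p(e_n)$ in dual norm. By contraction,
$$\mathcal L'(w')\le\mathcal L(\hat w)+o_p(e_n^2).$$
Now apply Lemma 6 in the confounded study to $w'$, with the second perturbation. It produces $\tilde w\in\mathcal W_n$ with $\|\tilde w-w'\|_n=o_p(1)$ and
$$\mathcal L(\tilde w)\le\mathcal L'(w')+o_p(e_n^2)\le\mathcal L(\hat w)+o_p(e_n^2).$$

*Step 2: Near-minimizers are close to the minimizer.* Put $z=\tilde w-\hat w$ and $\nu=n^{-1}\sum_iz_i\delta_{X_i}$. The function $\mathcal L$ is a convex quadratic, minimized over $\mathcal W_n$ at $\hat w$. Therefore
$$\mathcal L(\tilde w)-\mathcal L(\hat w)\ge-n^{-2}z^\top\mathbf Cz=\mathcal E(\nu),$$
and so $\|\nu\|_*=o_p(e_n)$.

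Fix $\theta>0$. Call $i$ isolated if no other $X_j$ lies within $r=\theta n^{-1/p}$ of $X_i$. Let $\Phi$ be a smooth function supported in the ball of radius $1/2$, with $\Phi(0)=1$. Define
$$g(x)=\sum_{i\text{ isolated}}\mathrm{sign}(z_i)\,\Phi\{(x-X_i)/r\}.$$
The supports are disjoint, so $\|g\|_{H^m}\le Cr^{-m}=C\theta^{-m}/e_n$. Hence
$$\frac1n\sum_{i\text{ isolated}}|z_i|=\nu(g)=o_p(1).$$
The expected fraction of nonisolated indices is at most $C\theta^p$, and $\|z\|_n=O_p(1)$. Apply Cauchy–Schwarz to those indices and let $\theta\to0$. This gives $n^{-1}\sum_i|z_i|=o_p(1)$, and consequently
$$\frac1n\sum_i|\hat w_i-w_i'|=o_p(1).\tag{15}$$

*Step 3: The trial weights retain the confounding.* Condition on $\omega$ and the trial. By (13), $Kb=0$ and $K(b^2)=1/2$, the variable $P_n^{w'}(ab)$ has mean $(4n)^{-1}\sum_iw_i'a(X_i)^2$. Its variance is at most $\|w'\|_n^2/n$. Moreover,
$$\Big|\frac1n\sum_i(w_i'-1)a(X_i)^2\Big|\le O_p(e_n)\|a^2\|_{H^m}=O_p(e_nM^m)=O_p\{(\zeta_nL)^{-1}\}=o_p(1).$$
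Since $\int a^2=\int\psi^2$, we get $P_n^{w'}(ab)\to c_0$. Equation (15) completes the proof. ∎

### D.5 Proof of Theorem 2(ii)

Put $c_1=c_0/10$. Choose $C_1$ so that $b_J=I_Jb$ satisfies $\|b_J-b\|_\infty\le c_1$ whenever $J>C_1L$. Let $C_2$ be a large integer. Take standard Gaussian noise and
$$\mu(x,t)=A\{a(x)+c_1\cos(2\pi C_2Lt)\},\qquad A=c\min(r_n,M^{-s}).$$
By (9), $M^{-s}\asymp\zeta_n^{s/m}n^{-\beta}\le CL^{-\alpha}$. Also $\|a\|_{(s)}\le CM^s$. For small $c$, therefore, $\mu\in\mathcal M$ and $\|\mu\|_\infty\le r_n$. Since $\int a=0$, the ADRF is $\varphi(t)=Ac_1\cos(2\pi C_2Lt)$.

*Few knots.* Let $J\le C_1L$ and $u\in\mathcal S_J$. Integration by parts and $\|u'\|_2\le CJ\|u\|_2$ give $|\int u\varphi|\le\frac12\|u\|_2\|\varphi\|_2$, provided $C_2$ is large. Every element of $\mathcal S_J$, including $\hat\varphi_J$, is thus at distance at least $\frac12\|\varphi\|_2$ from $\varphi$.

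*Many knots.* Let $C_1L<J\le n^{1/3}$. By Lemma 5 and a Gaussian union bound, uniformly in $J$,
$$\frac1n\sum_i\hat w_i\eta_ib_J(T_i)=O_p\big(\sqrt{\log n/n}\big)=o_p(A).$$
The normal equation for $b_J$, the bound $|b_J|\le2$ and Proposition 1 give
$$P_n^{\hat w}(\hat\varphi_Jb_J)\ge A\{c_0-3c_1-o_p(1)\}=A\{7c_1-o_p(1)\}.$$

Unit weights minimize the penalty on $\mathcal W_n$. Hence, for every $\lambda$, we have $\mathcal D(\hat w)\le\mathcal D(\mathbf 1)=O_p(1/n)$. The last bound holds because $P_n-P$, $P-Q$ and $Q-Q_n$ all have dual norm $O_p(n^{-1/2})$. It follows that $\|P_n^{\hat w}-U\|_*=O_p(n^{-1/2})$. Since $\|\hat\varphi_Jb_J\|_{H^1}\le CJ\|\hat\varphi_J\|_2$,
$$P_n^{\hat w}(\hat\varphi_Jb_J)\le\{2+O_p(n^{-1/6})\}\|\hat\varphi_J\|_2.$$
With probability tending to one, $\|\hat\varphi_J\|_2\ge3c_1A$ for all such $J$, whereas $\|\varphi\|_2\le c_1A$.

Combining the two ranges, with probability tending to one,
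$$\min_{J\le n^{1/3}}\|\hat\varphi_J-\varphi\|_2\ge cA\ge c'\zeta_n\min(r_n,n^{-\beta}).$$
This probability is an average over $\omega$, so for each $n$ some fixed choice of signs does at least as well. Running the construction with $\zeta_n^{1/2}$ in place of $\zeta_n$ removes the constant $c'$. ∎

## E Proof of Theorem 3

**Rates.** Here $\lambda=e_n^2\log n$, so case (c) of Theorem 1 applies. It gives
$$\|\hat\varphi_J-\varphi\|_2=O_p\big\{J^{-\alpha}+\sqrt{J/n}+(J/n)^{s/p}\log^4n\big\}.$$
If $s>p/2$, the last term is $o(\sqrt{J/n})$ because $J/n\le n^{-2/3}$, and we take $J\asymp n^{\beta_0/\alpha}$. Otherwise we take $J\asymp n^{\beta_1/\alpha}$. This proves (i).

**Convergence of the weights.** Fix a small $\theta>0$, and compare $\hat w$ with the weights given by (2) and Lemma 4. Since $e_n^2/\lambda\to0$,
$$\|\hat w\|_n^2\le(1+2\theta)^2\|w^*\|_n^2+o_p(1).$$
As $\theta$ is arbitrary, $\|\hat w\|_n^2\le P(w^{*2})+o_p(1)$.

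For each fixed smooth $g$, Lemmas 1 and 5 give $P_n^{\hat w}(g)\to Q(g)=P(w^*g)$ in probability. Approximate $w^*$ by smooth functions in $L^2(P)$, and use Cauchy–Schwarz with $\|\hat w\|_n=O_p(1)$. This yields $P_n^{\hat w}(w^*)\to P(w^{*2})$. Expanding the square gives $\|\hat w-w^*\|_n^2=o_p(1)$.

**Oracle equivalence.** Put $\varrho_n=J^{-\alpha}+\sqrt{J/n}$ and $\varphi_J=I_J\varphi$. The rate bound gives $\|\hat\varphi_J-\varphi_J\|_2=O_p(\varrho_n)$. Subtract the two sets of normal equations, and use (4) with polarization. Uniformly over $u\in\mathcal S_J$ with $\|u\|_2\le1$,
$$P_n\{u(\hat\varphi_J-\hat\varphi_J^{\rm or})\}=\frac1n\sum_i(\hat w_i-w_i^*)\eta_iu(T_i)+P_n\{u(\bar\mu-\varphi)\}+\sigma_{\hat w}\{u(\mu-\varphi_J)\}+o_p(\varrho_n).$$
The first term is $o_p(\sqrt{J/n})$ by (8). The second is $O_p(n^{-1/2})$, because $\mathbb E\,P_n\{(\bar\mu-\varphi)^2\}\le C/n$. This is $o_p(\varrho_n)$ since $J\to\infty$.

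For the third term, let $\tilde\mu$ be the approximation from Step 2 of Appendix C. Here $2^{-js}=o(\sqrt{J/n})$. Applying (6) to $\mu$ and $\varphi$ gives $\sigma_{\hat w}\{u(\tilde\mu-\varphi_J)\}=o_p(\varrho_n)$. The remainder $R=\mu-\tilde\mu$ is deterministic, and $\|R\|_\infty\le C\varrho_n$ by (5). Write
$$\sigma_{\hat w}(uR)=(P_n^{\hat w}-P_n^{w^*})(uR)+(P_n^{w^*}-Q)(uR)-(Q_n-Q)(uR).$$
The first summand is $o_p(\varrho_n)$ by Cauchy–Schwarz, (4) and convergence of the weights. For each element of an orthonormal basis of $\mathcal S_J$, the other two summands are the errors of a sample mean and of a V-statistic, with second moments at most $C\varrho_n^2/n$. Their suprema over $\|u\|_2\le1$ are therefore $O_p(\varrho_n\sqrt{J/n})=o_p(\varrho_n)$.

Taking $u$ proportional to $\hat\varphi_J-\hat\varphi_J^{\rm or}$ and using (4) gives $\|\hat\varphi_J-\hat\varphi_J^{\rm or}\|_2=o_p(\varrho_n)$. ∎
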